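# SOLVING THE GROUP PROBLEM WITH ARBITRARY COSTS WITHOUT STORING THE GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming solves the group problem over a group of order $m$ by storing one record for each group element. We show that, for groups of bounded exponent and any fixed $k$, storage $m^{1/k}$ suffices for an exact solution in time polynomial in $m$, however large the integer costs may be. For the same groups, storage polynomial in the input length suffices for time $m^{O(\log\log\log q)}$, where $q$ is the number of columns. For arbitrary finite abelian groups we obtain the latter running time with storage $m^{1/k}$. Factors polynomial in the input length are omitted from these bounds. The algorithms are deterministic. They rest on a property of optimal solutions which we derive from the Plünnecke–Ruzsa inequalities.

## I. INTRODUCTION

Gomory's relaxation [5] of an integer program is the *group problem*

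$$\min\ \sum_{i=1}^q c_ix_i\qquad\text{s.t.}\quad \sum_{i=1}^q g_ix_i=d,\qquad x_i\text{ a non-negative integer for all } i. \tag{1}$$

Here $g_1,\dots,g_q,d$ lie in $G=\mathbb Z_{\epsilon_1}\times\dots\times\mathbb Z_{\epsilon_r}$, a group of order $m$, and the $c_i$ are non-negative integers of at most $\beta$ bits. The *exponent* of $G$ is the least positive $e$ such that $eg=0$ for every $g\in G$. When (1) comes from a linear programming basis $B$, the order is $|\det B|$ and the exponent is the least common denominator of the entries of $B^{-1}$.

Helgason and Kennington [6] showed that the $q$ stages of Gomory's dynamic program can be overlaid in one column of $m$ records. This paper asks whether that last column is needed.

Two ways of avoiding it are known. The first counts solutions by a Fourier transform, as in Lokshtanov and Nederlof [8]. It needs very little storage, but its time grows with the numerical size of the costs and so is exponential in $\beta$. Hashing replaces that size by the number of distinct sums [7, 9], which can still be exponentially large.

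The second way is recursive halving in the manner of Savitch [12]: guess the sum of half of the solution and recurse. Rohwedder and Węgrzycki [11] give a polynomial-storage algorithm of this kind for integer programs with few constraints. For (1), halving accepts arbitrary costs but takes time $m^{O(\log\log q)}$, as shown in Section II.

For arbitrary costs we know of no earlier method with time polynomial in $m$ and storage $m^{0.99}$, even when $G=\mathbb Z_2^r$. By comparison, the polynomial-time reachability algorithm of [1] for general directed graphs saves only a factor $2^{\Theta(\sqrt{\log m})}$ on $m$ nodes.

We prove three results, stated here without factors polynomial in the input length.

(i) For groups of bounded exponent and every fixed $k$, problem (1) can be solved in time $m^{O(1)}$ and storage $m^{1/k}$.

(ii) For groups of bounded exponent, it can be solved in polynomial storage and time $m^{O(\log\log\log q)}$.

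(iii) For all finite abelian groups and every fixed $k$, it can be solved in storage $m^{1/k}$ and time $m^{O(\log\log\log q)}$.

The main step is Proposition 3. Cut an optimal solution into $b$ pieces and regard each piece as a group problem in its own right. Nearly optimal solutions of different pieces can be combined freely, yet their partial sums must fit into $G$. In a group of exponent $e$, this forces some piece to have at most about $m^{e/b}$ distinct partial costs at every level of precision. That piece can be solved with a table indexed by costs instead of group elements.

Besides the methods above, we use cost scaling [4, 9] and covering by a maximal dissociated set, as in [3]. Additive combinatorics was applied to the running time of min-plus problems by Chan and Lewenstein [2], and to problems whose weights are assumed to have small doubling by Stoian [13]. We make no structural assumption on the costs.

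## II. SOLVING GROUP PROBLEMS BY MERGING STAGES

The input is read-only, and storage means working bits on a random access machine. Logarithms have base 2. We assume $m,q\ge16$ and put $\ell=\beta+\log q+\log m$.

Any sequence of $m$ group elements has a nonempty subsequence with sum zero. So a feasible problem has an optimal solution with $\sum x_i<m$. It follows that any solution optimal for the costs $mc_i+1$ is optimal for the original costs. We make this replacement, so that all costs are positive.

Let $D(u)$ be the optimal value for right-hand side $u$, with $D(u)=\infty$ if there is no solution. Then

$$D(0)=0,\qquad D(u+v)\le D(u)+D(v).$$

Every finite $D(u)$ is less than $2^\gamma$, where $\gamma=\beta+2\lceil\log m\rceil$. If $\beta>m$, the ordinary dynamic program already uses only $\ell^{O(1)}$ bits. We may therefore assume $\gamma=O(m)$.

It is enough to be able to evaluate $D$. If $D(d)<\infty$, a solution is recovered by performing the following steps for $i=1,\dots,q$ in turn.

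1. [Initialize] $x_i\leftarrow0$.
2. [Remove column] While $c_i+D(d-g_i)=D(d)$, set $x_i\leftarrow x_i+1$ and $d\leftarrow d-g_i$.
3. [Report] Output $x_i$.

When step 2 ends, no optimal solution for the current $d$ uses column $i$. This remains true for later values of $d$, since the columns removed in the meantime could be added back. Hence the final $d$ is zero. In all, $O(q+m)$ evaluations are made.

A *stage function* is a map $f:G\to\{0,\dots,2^\gamma-1\}\cup\{\infty\}$ with $f(0)=0$ and $f\ge D$. Whenever we construct one, values of $2^\gamma$ or more are replaced by $\infty$.

An *$n$-term representation* of $u$ is a tuple $y\in G^n$ with sum $u$ and finite cost $f(y)=\sum_i f(y_i)$. Let $F_n(u)$ be the least such cost, or $\infty$ if there is none. Always $F_n\ge D$. We say that $f$ *needs at most $L$ stages* if $F_L=D$. Our aim is to reach $L=1$.

**PROPOSITION 1:** (a) There is a stage function which needs at most $\lceil\log\min(q,m)\rceil$ stages and can be evaluated in time $(qm\beta)^{O(1)}$ and storage $\ell^{O(1)}$.

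(b) If $f$ needs at most $L$ stages, then $f'(u)=\min_v\{f(v)+f(u-v)\}$ needs at most $\lceil L/2\rceil$.

PROOF: The lexicographically least optimal solution $x$ satisfies Gomory's bound $\prod(1+x_i)\le m$. Otherwise two distinct integer vectors $0\le z,z'\le x$ have the same group sum. Both of $x\pm(z-z')$ are then feasible and hence optimal, and one of them precedes $x$. In particular, $x$ has at most $\log m$ nonzero entries.

Put $t=\lceil\log m/\log q\rceil$. Let $f(u)$ be the least cost of producing $u$ from $t$ columns with multiplicities $z_1,\dots,z_t\ge0$ satisfying $\prod(1+z_j)\le m$. There are $q^t\le qm$ choices of columns. The number of choices of multiplicities is at most
$$m^2\Big(\sum_{a\ge1}a^{-2}\Big)^t\le 2m^3.$$
So $f$ can be evaluated by enumeration. Dividing the support of $x$ into sets of at most $t$ columns proves (a). For (b), pair the terms of an optimal representation. □

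Each application of (b) multiplies the evaluation time by $O(m)$. This gives the halving bound $m^{O(\log\log q)}$.

To merge stages faster, we use procedures that may fail. Fix $f$ and $n$. A *trial procedure* returns, for each $u$, a value $\phi(u)\ge F_n(u)$, possibly infinite. It *fails* on $u$ if $\phi(u)\ne F_n(u)$. Call a sequence $u_1,\dots,u_b$, with repetitions allowed, *compatible* if

$$F_n(u_1)+\dots+F_n(u_b)=D(u_1+\dots+u_b)<\infty .$$

**PROPOSITION 2:** Suppose that $f$ needs at most $L$ stages, and that a trial procedure succeeds on at least one member of every compatible sequence of length $b$. Then $f'=\min(f,\phi)$ needs at most $\lceil L/n\rceil+2(b-1)$ stages.

PROOF: Let $y_1,\dots,y_L$ represent $u$ at cost $D(u)$. By subadditivity, every subfamily of these terms has cost equal to $D$ of its sum.

Scan the terms from left to right, forming segments. Close the current segment as soon as the procedure fails on its sum, or it has $n$ terms, or the terms run out. The sums of the failing segments form a compatible sequence, so there are at most $b-1$ such segments. There are at most $\lceil L/n\rceil$ other segments, since all but possibly the last have $n$ terms.

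Split each failing segment into its last term and the rest. The rest is empty or has a sum on which the procedure succeeds. Thus, for every resulting piece, $f'$ of its sum is at most its cost. □

## III. PARTIAL SUMS OF NEARLY OPTIMAL SOLUTIONS

Throughout this section $f$ and $n$ are fixed, and all representations have $n$ terms. For $0\le s\le\gamma$, put
$$f_s(a)=\lfloor f(a)/2^s\rfloor,\qquad f_s(y)=\sum_i f_s(y_i).$$
For $u$ with $F_n(u)<\infty$, define:

- $M_s(u)$, the least $f_s$-cost of a representation of $u$;
- $Y_s(u)$, the set of representations $y$ of $u$ with $f_s(y)\le M_s(u)+n$;
- $T_s(u)\subset G\times\mathbb Z$, the set of pairs $\big(\sum_{i\in I}y_i,\ \sum_{i\in I}f_s(y_i)\big)$ with $y\in Y_s(u)$ and $I\subset\{1,\dots,n\}$;
- $W_s(u)$, the set of second coordinates of $T_s(u)$.

We omit $u$ when it is clear. Note that $M_\gamma=0$, $M_0=F_n(u)$ and $(0,0)\in T_s$. Also, $Y_s$ is closed under permutation of terms.

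For $s\ge1$ and any representation $y$, or any subfamily of one,

$$2f_s(y)\le f_{s-1}(y)\le 2f_s(y)+n. \tag{2}$$

Consequently

$$2M_s\le M_{s-1}\le2M_s+n,\qquad Y_{s-1}\subset Y_s. \tag{3}$$

The inclusion holds because $y\in Y_{s-1}$ gives $2f_s(y)\le M_{s-1}+n\le2M_s+2n$. Finally, each $y\in Y_s(u)$ satisfies

$$f(y)\le 2^s(M_s+2n)\le F_n(u)+2n2^s. \tag{4}$$

For a set $T$, write $hT=T+\dots+T$ with $h$ summands. We use the **Plünnecke–Ruzsa inequalities** [10, Theorems 1.2 and 3.1]:

> Let $A,T$ be finite nonempty subsets of an abelian group with $|A+T|\le\alpha|A|$. There is a nonempty $S\subset A$ such that $|S+hT|\le\alpha^h|S|$ for all $h\ge1$. Moreover, $|hT-hT|\le\alpha^{2h}|A|$.

For a positive integer $e$, let $m_e=|\{eg:g\in G\}|$. Thus $m_e=1$ when $G$ has exponent $e$.

**PROPOSITION 3:** Let $u_1,\dots,u_b$ be compatible, and let $s_1,\dots,s_b\in\{0,\dots,\gamma\}$ be arbitrary. There is an index $j$ such that $W=W_{s_j}(u_j)$ and $T=T_{s_j}(u_j)$ satisfy, for all positive integers $e$ and $h$,

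$$|W|\le 18\,bn\,m_e\,m^{e/b}, \tag{5}$$

$$|hT-hT|\le36\,hbn\,m^{1+2h/b}. \tag{6}$$

PROOF: Renumber so that $s_1\le\dots\le s_b$. Let $U_0=\{0\}$, and let $U_j$ be the projection on $G$ of $T_{s_1}(u_1)+\dots+T_{s_j}(u_j)$. Since $|U_b|\le m$, there is a $j$ with

$$|U_j|\le m^{1/b}|U_{j-1}|.$$

Fix this $j$. Put $s=s_j$ and $\tau=3bn$. The function $D$ is finite on $U_j$, which contains $U_{j-1}$. On this set define $\delta(v)=\lfloor D(v)/2^s\rfloor$. We claim that

$$|\delta(v)+w-\delta(v+v')|\le\tau\qquad\text{for }v\in U_{j-1},\ (v',w)\in T. \tag{7}$$

For $i<j$, choose members of $Y_{s_i}(u_i)$ having subfamilies whose combined sum is $v$. Choose a member of $Y_s(u_j)$ having a subfamily which gives $(v',w)$, and let $c'$ be the $f$-cost of that subfamily. For $i>j$, choose optimal representations of $u_i$.

Together these terms sum to $u=u_1+\dots+u_b$. By compatibility, (4), and the ordering of the $s_i$, they cost at most $D(u)+2bn2^s$. The terms giving $v$ cost at least $D(v)$. The terms used for neither $v$ nor $v'$ cost at least $D(u-v-v')\ge D(u)-D(v+v')$. Therefore

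$$0\le D(v)+c'-D(v+v')\le 2bn2^s,$$

where the left inequality follows from subadditivity. Since $w\le c'/2^s\le w+n$, the quantity $\delta(v)+w-\delta(v+v')$ lies between $-n-1$ and $2bn+1$. This proves (7).

Now let $t$ be a positive integer, and define

$$A=\{(v,\delta(v)+i):\ v\in U_{j-1},\ 0\le i<2t\tau\}\subset G\times\mathbb Z .$$

By (7), every point of $A+T$ has the form $(v,\delta(v)+i)$ with $v\in U_j$ and $-\tau\le i<2t\tau+\tau$. Hence $|A+T|\le\alpha|A|$, where

$$\alpha=(1+1/t)\,m^{1/b},\qquad \alpha^t\le3m^{t/b}.$$

Taking $t=2h$ gives $|hT-hT|\le 3m^{2h/b}\cdot4h\tau m$, which is (6).

For (5), take $t=e$. There is a nonempty $S\subset A$ with $|S+eT|\le3m^{e/b}|S|$. For each $w\in W$ choose a point $(v_w,w)\in T$. There is a set $W^*\subset W$ of size at least $|W|/m_e$ on which $ev_w$ takes a single value $v^*$. Adding $(v_w,w)$ to itself shows that $(v^*,ew)\in eT$ for $w\in W^*$.

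Consider the map

$$S\times W^*\to S+eT,\qquad \big((v,z),w\big)\mapsto(v+v^*,\ z+ew).$$

The image determines $v$ and the residue of $z$ modulo $e$. Given $v$, the integer $z$ lies among $2e\tau$ consecutive integers, so it has at most $2\tau$ possible values. Each of these determines $w$. Thus

$$|S|\,|W^*|\le2\tau\,|S+eT|\le6\tau\, m^{e/b}|S|,$$

and (5) follows. □

The freedom to choose different $s_j$ is essential, since a procedure may fail on different pieces at different precisions.

The factor $m_e$ cannot be dropped. In $\mathbb Z_m$, take $f(a)=D(a)=a$ for $0\le a<m$, with $n=2$ and every $u_j=\lfloor(m-1)/b\rfloor$. Then $W_0(u_j)$ has about $m/b$ elements. For such groups we shall use (6).

## IV. ALGORITHMS USING THE STORAGE REDUCTION

We give three trial procedures. Each has a limit $Q=m^{O(1)}$, and $n\le\lceil\log m\rceil$ throughout. Call a procedure *fast* if it uses $m^{O(1)}$ steps and evaluations of $f$. Its stated storage excludes that used in evaluating $f$.

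All three count by characters, as in [8]. The number of tuples with sum $u$ in a family $\mathcal F\subset G^n$ is

$$\frac1m\sum_{\chi}\overline{\chi(u)}\ \sum_{y\in\mathcal F}\ \prod_{i=1}^n\chi(y_i), \tag{8}$$

where $\chi$ runs through the $m$ characters of $G$. The characters are processed one at a time. If $\mathcal F$ is a product of $n$ sets, the inner sum factors into $n$ sums over $G$. The same formula in $G\times\mathbb Z_p$ also allows the cost to be prescribed modulo $p$.

To evaluate (8), replace each character value by a dyadic approximation with error at most $1/(8(n+1)m^n)$, and calculate exactly thereafter. The total error is at most $1/4$, so rounding gives the count. All numbers have $\ell^{O(1)}$ bits.

Each procedure first uses (8) to test whether $u$ has a representation, and returns $\infty$ if it has none.

### PROCEDURE A: A TABLE INDEXED BY COSTS

1. [Initialize] $s\leftarrow\gamma$; $W\leftarrow\{0\}$.
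2. [Refine] $W'\leftarrow\{2w+i: w\in W,\ 0\le i\le n\}$. Call a representation of $u$ *admissible* if the $f_{s-1}$-cost of each of its prefixes lies in $W'$.
3. [New optimum] $M\leftarrow$ the least $f_{s-1}$-cost of an admissible representation.
4. [Overlay] $W\leftarrow$ the set of $f_{s-1}$-costs of prefixes of admissible representations $y$ with $f_{s-1}(y)\le M+n$; $s\leftarrow s-1$.
5. [Done?] If $|W|>Q$, return $\infty$. If $s=0$, return $M$. Otherwise go to 2.

**PROPOSITION 4:** Procedure A is a fast trial procedure using storage $Q\ell^{O(1)}$. It succeeds on $u$ if $|W_s(u)|\le Q$ for all $s$.

PROOF: Suppose that $W=W_s$ on entry to step 2. By (2) and (3), every member of $Y_{s-1}$ is admissible. So step 3 finds $M_{s-1}$, and the representations considered in step 4 are exactly those of $Y_{s-1}$. Since this set is closed under permutation, step 4 finds $W_{s-1}$. By induction, any finite answer is $F_n(u)$, and the stated condition ensures success.

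To perform steps 3 and 4, evaluate the inner sum of (8) by the recursion

$$Z_j(w)=\sum_{a:\,f(a)<\infty}\chi(a)\,Z_{j-1}\big(w-f_{s-1}(a)\big),\qquad w\in W'.$$

Here $Z_0$ is the indicator of $0$, and every $Z_j$ vanishes outside $W'$. The values $Z_n(w)$ yield the number of admissible representations of each cost. To require cost $w'$ after $j$ terms, erase all entries of $Z_j$ except $Z_j(w')$.

Only two columns are kept, each with at most $(n+1)Q$ entries. The number of operations is polynomial in $m$, $Q$ and $\gamma$. □

**THEOREM 1:** For any positive integers $e$ and $k$, problem (1) can be solved in time $m^{O(\log 2ek)}(q\beta)^{O(1)}$ and storage $m_e\,m^{1/k}\ell^{O(1)}$. In particular, for groups of bounded exponent and fixed $k$, the time is polynomial in $m$, $q$ and $\beta$, and the storage is $m^{1/k}\ell^{O(1)}$.

PROOF: Start with the function $f$ and the stage bound $L$ of Proposition 1(a). If $L\le ek$, halving alone gives the result.

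Otherwise use Procedure A with
$$n=L,\qquad b=ek,\qquad Q=\lfloor18bn\,m_e\,m^{1/k}\rfloor.$$
Suppose it failed on all members of a compatible sequence $u_1,\dots,u_b$. By Proposition 4, we could choose $s_j$ with $|W_{s_j}(u_j)|>Q$ for every $j$. This contradicts (5).

By Proposition 2, we obtain a function needing at most $2b-1$ stages. Then $\lceil\log 2b\rceil$ applications of Proposition 1(b) give $D$.

Each function is evaluated on demand by calls to its predecessor. Thus each construction multiplies the time by $m^{O(1)}$, while the storage requirements add. □

### PROCEDURE B: A SEARCH OVER COST VECTORS

When $n$ is small, the table can be replaced by a tree search. Put

$$V_s=\{(f_s(y_1),\dots,f_s(y_n)):y\in Y_s(u)\}.$$

Given $M_s$, membership in $V_s$ is tested by checking the sum of the entries and applying (8) to a product set. By (3), each $v\in V_{s-1}$ has a unique parent $\lfloor v/2\rfloor\in V_s$. The children of $v$ are among the vectors $2v+z$ with $z\in\{0,1\}^n$. Hence, given $M_\gamma,\dots,M_s$, a depth-first search from the zero vector lists $V_s$ without repetition.

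1. [Initialize] $s\leftarrow\gamma$; $M_\gamma\leftarrow0$.
2. [New optimum] List $V_s$. Use (8) to test which vectors $2v+z$ are $f_{s-1}$-cost vectors of representations of $u$. Store the least sum of entries of such a vector as $M_{s-1}$.
3. [Count] List and count $V_{s-1}$; $s\leftarrow s-1$.
4. [Done?] If $|V_s|>Q$, return $\infty$. If $s=0$, return $M_0$. Otherwise go to 2.

**PROPOSITION 5:** Procedure B is a fast trial procedure using storage $\ell^{O(1)}$. It succeeds on $u$ if $|W_s(u)|^n\le Q$ for all $s$.

PROOF: Step 2 is correct by (3). A search expands only levels already known to have at most $Q$ nodes, so it makes $O(\gamma Q2^n)$ tests. There are at most $2\gamma$ searches. Only the numbers $M_s$ and the current path are stored. Finally, every entry of a vector in $V_s$ belongs to $W_s$, so $|V_s|\le|W_s|^n$. □

### PROCEDURE C: A SMALL GENERATING SET

For arbitrary groups we maintain a set $C\subset G$ which contains every term of every member of $Y_s$. This set may be large, so it is described by a small set $R\subset G\times\mathbb Z$.

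Fix a positive integer $\kappa\le\lceil\log m\rceil$. A *short subset* of $R$ is one with at most $\kappa$ elements, possibly none. Call $R$ *independent* if its short subsets have distinct sums.

Put $P=(n+1)(\gamma+n)Q$. An integer $w$ *passes* if, for each of the first $P$ primes $p$, some representation $y\in C^n$ of $u$ satisfies

$$f_{s-1}(y)\equiv w\pmod p .$$

The test may also prescribe some initial terms of $y$. It is carried out by (8) in $G\times\mathbb Z_p$.

1. [Initialize] $s\leftarrow\gamma$; $M\leftarrow0$; $C\leftarrow\{a:f(a)<\infty\}$.
2. [New optimum] $M'\leftarrow$ the least $w\in[2M,2M+n]$ that passes. If there is none, return $\infty$.
3. [Done?] If $s=1$, choose $y_1,\dots,y_n$ in turn so that $M'$ passes with the terms chosen so far. Return $f(y)$ if this produces a representation of $u$, and $\infty$ otherwise.
4. [Compress] Start a new set $R\leftarrow\emptyset$. Consider in turn each $a\in G$ for which some $w\in[M',M'+n]$ passes with first term $a$. Add $(a,f_{s-1}(a))$ to $R$ if $R$ remains independent. If $R$ acquires more than $Q$ short subsets, return $\infty$.
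5. [Overlay] $s\leftarrow s-1$; $M\leftarrow M'$. Redefine $C$ as the set of $a$ with $f(a)<\infty$ for which $(a,f_s(a))$ is the difference of the sums of two short subsets of $R$. Discard the previous $R$ and go to 2.

**PROPOSITION 6:** Procedure C is a fast trial procedure using storage $Q^{1/\kappa}\ell^{O(1)}$. It succeeds on $u$ if $|hT_s(u)-hT_s(u)|\le Q$ for all $s$, where $h=\kappa n$.

PROOF: A finite answer is the cost of a representation, so it is at least $F_n(u)$.

Every set $R$ examined has at most $2Q$ short subsets. Independence and membership in $C$ can therefore be tested by enumerating pairs of short subsets. The primes have size $m^{O(1)}$ and are generated by trial division. Hence the procedure is fast. Since $\binom N\kappa\ge(N/\kappa)^\kappa$ for $N\ge\kappa$, we always have $|R|\le\kappa Q^{1/\kappa}+1$. This gives the storage bound.

Now assume the stated condition. We show by induction that, on entry to step 2:

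(a) $M=M_s$;

(b) $Y_s\subset C^n$;

(c) the tuples in $C^n$ have at most $Q$ distinct $f_s$-costs.

These statements hold for $s=\gamma$, when all finite rounded costs are zero.

By (c) and (2), the tuples in $C^n$ have at most $(n+1)Q$ distinct $f_{s-1}$-costs. Each differs from a tested value $w$ by less than $2n2^\gamma\le2^{\gamma+n}$. A nonzero difference thus has fewer than $\gamma+n$ prime divisors, and one of the first $P$ primes divides none of the nonzero differences. So $w$ passes exactly when some representation in $C^n$, with the prescribed initial terms, has $f_{s-1}$-cost $w$.

By (b) and (3), step 2 finds $M_{s-1}$. If $s=1$, step 3 returns $F_n(u)$. Otherwise, the elements considered in step 4 are exactly the terms of members of $Y_{s-1}$. Thus $R\subset T_{s-1}$. The distinct sums of its short subsets lie in $\kappa T_{s-1}\subset hT_{s-1}-hT_{s-1}$, so the limit $Q$ is not exceeded.

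If a point is rejected in step 4, adding it would create two distinct short subsets with equal sums. After common elements are cancelled, exactly one of them contains the new point, because $R$ was independent. That point is therefore a difference of two short-subset sums of $R$. The same is trivially true of accepted points. This proves (b) for the new $C$.

Finally, $(a,f_{s-1}(a))\in\kappa T_{s-1}-\kappa T_{s-1}$ for every $a$ in the new $C$. A sum of $n$ such points lies in $hT_{s-1}-hT_{s-1}$, which proves (c). □

**THEOREM 2:** If $G$ has exponent $e$, problem (1) can be solved in time $m^{O(\log e+\log\log\log q)}(q\beta)^{O(1)}$ and storage $\ell^{O(1)}$.

**THEOREM 3:** For every finite abelian group $G$ and every positive integer $k$, problem (1) can be solved in time $m^{O(\log k+\log\log\log q)}(q\beta)^{O(1)}$ and storage $m^{1/k}\ell^{O(1)}$.

PROOF OF THEOREMS 2 AND 3: Put $\lambda=e$ for Theorem 2 and $\lambda=4k$ for Theorem 3. Start with Proposition 1(a). While the current stage bound $L$ exceeds $100\lambda$, set

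$$n=\big\lceil\sqrt{L/\lambda}\,\big\rceil,\qquad b=\lambda n .$$

Then $n\le1.1\sqrt{L/\lambda}$ and $\lambda n^2\le2L\le4\log m$.

For Theorem 2, use Procedure B with $Q=(18en^2)^n\,m$. This is the $n$th power of the bound in (5), and
$$Q\le(72\log m)^{2\sqrt{\log m}}\,m=m^{O(1)}.$$

For Theorem 3, use Procedure C with $\kappa=2k$ and $Q=72\kappa^2n^3m^2$. This is the bound in (6) for $h=\kappa n$. Here $Q=m^{O(1)}$ and $Q^{1/\kappa}\le m^{1/k}\ell^{O(1)}$.

In either case, failure on $u_j$ supplies a precision $s_j$ at which the relevant bound is violated. By Proposition 3, this cannot happen for every member of a compatible sequence of length $b$. Proposition 2 therefore gives a new stage function with stage bound

$$L'=\lceil L/n\rceil+2(\lambda n-1)\le4\sqrt{\lambda L}.$$

Equivalently, $L'/(16\lambda)\le\sqrt{L/(16\lambda)}$.

Initially $L\le\lceil\log q\rceil$, so after $O(\log\log\log q)$ rounds we have $L\le100\lambda$. A further $O(\log\lambda)$ applications of Proposition 1(b) give $D$. As before, each round multiplies the time by $m^{O(1)}$, with an absolute constant in the exponent, and the storage requirements add. □

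Table 1 compares the methods.

TABLE 1. *Time and Storage for (1), Omitting Factors Polynomial in the Input Length*

| Method | Groups | Time | Storage |
|---|---|---|---|
| Overlaid table [6] | all | $m$ | $m$ |
| Fourier counting, as in [8] | all | $m^{O(1)}2^\beta$ | $1$ |
| Halving, as in [11, 12] | all | $m^{O(\log\log q)}$ | $1$ |
| Theorem 1 | exponent $e$ | $m^{O(\log 2ek)}$ | $m^{1/k}$ |
| Theorem 2 | exponent $e$ | $m^{O(\log e+\log\log\log q)}$ | $1$ |
| Theorem 3 | all | $m^{O(\log k+\log\log\log q)}$ | $m^{1/k}$ |

Two other standard dynamic programs are covered by these results.

*Soft-decision decoding.* Consider a binary linear code of length $q$ with $r$ parity checks, used on a memoryless channel with log-likelihood ratios given as scaled integers. Maximum-likelihood decoding is problem (1) over $\mathbb Z_2^r$. The $g_i$ are the parity-check columns, $d$ is the syndrome of the hard decisions, and the $c_i$ are the absolute log-likelihood ratios. Wolf's trellis [14] has up to $2^r$ states. Theorem 1 decodes exactly in time $2^{O(r)}$ with storage $2^{r/k}$, for any fixed $k$ and up to polynomial factors.

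*Unbounded knapsack problems.* Consider $\max\{px:Ax\le a,\ x\ge0\text{ integer}\}$, with integer data, $a>0$, $A\ge0$ and no zero column. The usual table has $m=\prod(a_i+1)$ entries.

Add slack columns and work in $\prod\mathbb Z_{a_i+1}$. Give column $A_j$ the cost $\Lambda\|A_j\|_1-p_j$, where $\Lambda$ is an integer exceeding $p^*(2\|a\|_1+1)$ and $p^*=\max|p_j|$. Every solution of the group problem has $Ax\ge a$, and its cost lies between $(\Lambda-p^*)\|Ax\|_1$ and $(\Lambda+p^*)\|Ax\|_1$. So an optimal one has $Ax=a$ and maximizes $px$. Theorem 3 therefore applies with this $m$, for arbitrary integer profits.

## V. SUMMARY

For groups of bounded exponent, the column of $m$ records retained by overlaid dynamic programming can be reduced to any fixed root of its size while the time remains polynomial in $m$. It can be removed altogether at the price of a triple logarithm in the exponent of the running time. For arbitrary abelian groups, the same price reduces it to any fixed root. The costs enter these bounds only through their number of bits.

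The constants in the exponents have not been optimized, and no practical advantage is claimed. Two questions remain open: whether storage $m^{1/k}$ permits time polynomial in $m$ for cyclic groups, and whether time polynomial in $m$ and storage polynomial in the input length can be had together, even for $\mathbb Z_2^r$.
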